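\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\sprod}[1]{\langle #1\rangle}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newtheorem*{fact}{Gaussian RIP}

\title{A short proof of the trade-off between mixing and block incoherence\\ for hierarchical measurement operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gro\ss, Flinth, Roth, Eisert and Wunder found that incoherent block operators can compensate for a small mixing matrix: with $s$ active blocks of coherence $\mu$, about $(s\mu)^2$ Gaussian mixtures, up to logarithms, give the hierarchical restricted isometry property (HiRIP). We derive this theorem from one row-sum estimate, which replaces the nuclear norm arguments of the known proof. The published statement lacks a term that controls the column norms of the mixing matrix. We supply this term and show that it is necessary. As complements, we improve the logarithmic factor and show that the square in $(s\mu)^2$ cannot be avoided in general.
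\end{abstract}

\noindent\textbf{Keywords:} Structured compressed sensing, hierarchical sparsity, HiRIP, cumulative coherence

\section{Introduction}

\subsection{Signals and measurement operators}

Compressed sensing recovers a structured vector from few linear measurements, typically by showing that the measurements nearly preserve the norms of all such vectors. The structure considered here is sparsity on two levels. Throughout, $\K$ is $\R$ or $\C$, $1\le s\le N$ and $\sigma=(\sigma_1,\dots,\sigma_N)$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

\begin{defi}
A vector $\vec x=(\vec x_1,\dots,\vec x_N)$ with blocks $\vec x_i\in\K^{n_i}$ is \emph{$(s,\sigma)$-sparse} if every $\vec x_i$ is $\sigma_i$-sparse and at most $s$ of them are non-zero. The \emph{HiRIP constant} $\delta_{s,\sigma}(\vec H)$ of a linear map $\vec H$ is the maximum of $|\norm{\vec H\vec x}^2-1|$ over the $(s,\sigma)$-sparse unit vectors.
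\end{defi}

The usual RIP constant $\delta_r(\vec A)$ is the same maximum over $r$-sparse unit vectors. Equivalently, it is the largest spectral norm of $\vec A_T^*\vec A_T-\vec I$, where $\vec A_T$ consists of $r$ columns of $\vec A$.

\begin{defi}
A \emph{mixing matrix} $\vec A\in\K^{M\times N}$ with columns $\vec a_i$ and \emph{block operators} $\vec B_i\in\K^{m\times n_i}$ define the \emph{hierarchical measurement operator}
\[
 \vec H\vec x=\sum_{i=1}^N\vec a_i\otimes\vec B_i\vec x_i .
\]
\end{defi}

Gro\ss\ et al.\ \cite{source} state two theorems on these operators. The first bounds $\delta_{s,\sigma}(\vec H)$ in terms of $\delta_s(\vec A)$, and so is useful only for $M\ge s$. The second is the trade-off announced in their abstract: for incoherent $\vec B_i$, one may take $M$ much smaller than $s$. Their random access application has $s=N$ and rests on this second theorem, which is our main subject. We prove both.

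\subsection{Earlier arguments and the present one}

The proofs for \cite{source} appear in the journal version \cite{journal}. There, $\norm{\vec H\vec x}^2$ is written as the pairing of $\vec A^*\vec A$ with the Gram matrix of the $\vec B_i\vec x_i$. The first theorem then follows from a nuclear norm lemma for bisparse matrices, proved by spectral decomposition. The trade-off goes through a deterministic inequality \cite[Thm.~3.2]{journal}, whose proof the authors describe as a more technical development of the same ideas. Our comparison is based on this account in \cite[Secs.~2--3]{journal}. We know of no later simplification.

We instead take absolute values of all cross terms, as in Gershgorin's theorem. This device is classical. Boufounos, Kutyniok and Rauhut \cite{BKR} use a product of mixing and subspace coherences for fusion frames, which already gives the scaling $(s\mu)^2$; see \cite[Sec.~3.2]{ADR}. A Gershgorin bound for the HiRIP appears in \cite[Thm.~3]{chapter}. These arguments replace each cross term by the largest one. For Gaussian $\vec A$ that costs $(s\mu)^2\log(N/\epsilon)$ rows at failure probability $\epsilon$, which is weaker than the theorem in both $N$ and $\epsilon$.

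Our observation is that the full theorem follows if one keeps the row sums of $\vec A^*\vec A$, that is, Tropp's cumulative coherence \cite{Tropp}. The mean of a long row is at most the mean of its few largest entries, and a RIP constant of low order controls those. This step is a variant of the standard restricted orthogonality estimates in \cite[Sec.~6.1]{FR}. No matrix has to be decomposed.

\section{HiRIP bounds for hierarchical measurement operators}

We assume throughout that $\max_i\delta_{\sigma_i}(\vec B_i)\le\beta$. In the proofs of this section, $\vec x$ is an $(s,\sigma)$-sparse unit vector, $S$ is a set of $s$ indices containing its block support, and $\vec y_i=\vec B_i\vec x_i$. Thus
\begin{equation}\label{eq:energy}
 \Big|\sum_i\norm{\vec y_i}^2-1\Big|\le\beta .
\end{equation}

\begin{theo}[{\cite[Thm.~2.1]{source}}]\label{th:product}
$\delta_{s,\sigma}(\vec H)\le\beta+(1+\beta)\,\delta_s(\vec A)$.
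\end{theo}

\begin{proof}
The vectors $\vec z_\ell=(\vec y_1(\ell),\dots,\vec y_N(\ell))$, $1\le\ell\le m$, are supported on $S$, and $\vec H\vec x=\sum_\ell\vec A\vec z_\ell\otimes\vec e_\ell$. So $\norm{\vec H\vec x}^2=\sum_\ell\norm{\vec A\vec z_\ell}^2$ differs from $\sum_\ell\norm{\vec z_\ell}^2=\sum_i\norm{\vec y_i}^2$ by at most $(1+\beta)\delta_s(\vec A)$. Now apply \eqref{eq:energy}.
\end{proof}

\begin{rem}
This is the argument of Roth et al.\ \cite{Kron} for Kronecker products; see also \cite{BKR}. We add only the observation that it never needs the $\vec B_i$ to be equal.
\end{rem}

We call $\vec A$ \emph{Gaussian} if its entries are independent centred Gaussians of variance $1/M$, either real or circularly symmetric complex. The only outside result in our proof of the trade-off is the following textbook bound, which \cite{source} also uses.

\begin{fact}[{\cite[Thm.~9.2]{FR}}]
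Let $\vec A$ be Gaussian, $1\le r\le N$ and $\tau,\epsilon\in(0,1)$. If $M\gtrsim\tau^{-2}\big(r\log(eN/r)+\log(1/\epsilon)\big)$, then $\delta_r(\vec A)\le\tau$ with probability at least $1-\epsilon$.
\end{fact}

The reference treats real matrices. The complex case follows because $\sqrt2\operatorname{Re}(\vec A\vec z)$ and $\sqrt2\operatorname{Im}(\vec A\vec z)$ are each a real Gaussian $M\times2N$ matrix applied to $(\operatorname{Re}\vec z,\operatorname{Im}\vec z)$, which is $2r$-sparse when $\vec z$ is $r$-sparse.

\subsection{The trade-off for incoherent block operators}

\begin{defi}
For $\mu>0$, the $\vec B_i$ are \emph{pairwise $(\mu,\sigma)$-incoherent} if $|\sprod{\vec B_i\vec u,\vec B_j\vec v}|\le\mu\norm{\vec u}\norm{\vec v}$ whenever $i\ne j$, $\vec u$ is $\sigma_i$-sparse and $\vec v$ is $\sigma_j$-sparse.
\end{defi}

Our $\beta$ and $\mu$ are called $\delta^*_\sigma$ and $\delta^*_{2\sigma}$ in \cite{source}. The next result is \cite[Thm.~2.3]{source}, with the last term of \eqref{eq:M} corrected and the parameter ranges made explicit. Section~\ref{sec:printed} shows why this is needed.

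\begin{theo}\label{th:main}
Let the $\vec B_i$ be pairwise $(\mu,\sigma)$-incoherent, with $N\ge3$ and $(s\mu)^2\le N/\log N$. Let $\vec A$ be Gaussian, $0<\delta\le1+\beta$ and $0<\epsilon<1$. If
\begin{equation}\label{eq:M}
 M\gtrsim\frac{(s\mu)^2}{\delta^2}\log\frac{N(1+\beta)^2}{(s\mu)^2}+\frac{(1+\beta)^2}{\delta^2}\log\frac N\epsilon ,
\end{equation}
then $\delta_{s,\sigma}(\vec H)\le\beta+\delta$ with probability at least $1-\epsilon$.
\end{theo}

The proof consists of the following estimate and a choice of $r$.

\begin{lem}\label{lem:row}
If the $\vec B_i$ are pairwise $(\mu,\sigma)$-incoherent, then for every $\vec A$ and $2\le r\le s$,
\[
 \delta_{s,\sigma}(\vec H)\le\beta+(1+\beta)\,\delta_1(\vec A)+\frac{s\mu}{\sqrt{r-1}}\,\delta_r(\vec A).
\]
\end{lem}

\begin{proof}
Expand
\[
 \norm{\vec H\vec x}^2=\sum_{i\in S}\norm{\vec a_i}^2\norm{\vec y_i}^2+\sum_{i,j\in S,\ i\ne j}\sprod{\vec a_i,\vec a_j}\sprod{\vec y_i,\vec y_j}.
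\]
Use \eqref{eq:energy} in the first sum and $|\sprod{\vec y_i,\vec y_j}|\le\frac\mu2(\norm{\vec x_i}^2+\norm{\vec x_j}^2)$ in the second. Since $\sum_i\norm{\vec x_i}^2=1$, this gives
\begin{equation}\label{eq:row}
 \delta_{s,\sigma}(\vec H)\le\beta+(1+\beta)\,\delta_1(\vec A)+\mu\max_{|S|=s,\ i\in S}\ \sum_{j\in S\setminus\{i\}}|\sprod{\vec a_i,\vec a_j}| .
\end{equation}
Fix $S$ and $i$, and let $T$ consist of $i$ and the indices of the $r-1$ largest terms of the last sum. These terms are moduli of entries in one column of $\vec A_T^*\vec A_T-\vec I$, so their squares add up to at most $\delta_r(\vec A)^2$. Their mean is therefore at most $\delta_r(\vec A)/\sqrt{r-1}$, and the mean of all $s-1$ terms is no larger.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Put $q=(s\mu)^2/(1+\beta)^2$, $\eta=\delta/(1+\beta)$ and $r=\min\{s,\lceil q\rceil+1\}$. By Theorem~\ref{th:product} if $r=s$, and by Lemma~\ref{lem:row} otherwise,
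\[
 \delta_{s,\sigma}(\vec H)\le\beta+2(1+\beta)\,\delta_r(\vec A).
\]
It remains to see that \eqref{eq:M}, which reads $M\gtrsim\eta^{-2}\big(q\log(N/q)+\log(N/\epsilon)\big)$, allows us to apply the Gaussian RIP with $\tau=\eta/2$. We have $1\le r\le q+2$ and $N/q\ge\log3>1$, and $t\log(eN/t)$ increases on $(0,N]$. Hence
\[
 r\log\frac{eN}r\le q\log\frac{eN}q+2\log(eN)\lesssim q\log\frac Nq+\log N.\qedhere
\]
\end{proof}

\begin{rem}
Lemma~\ref{lem:row} also sharpens the deterministic result \cite[Thm.~3.2]{journal}, whose bound for $s=\lambda k$ is $\beta+(1+\beta)\delta_k(\vec A)+\lambda\sqrt k\,\mu\,\delta_{2k}(\vec A)$. For $\lambda\ge2$, taking $r=k+1$ gives this with $\delta_1,\delta_{k+1}$ in place of $\delta_k,\delta_{2k}$. The case $\lambda=1$ is covered by Theorem~\ref{th:product}. None of the proofs looks inside a block, so they all apply to multi-level $\sigma_i$.
\end{rem}

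\subsection{Comparison with the printed statement}\label{sec:printed}

In \cite{source} and \cite[Prop.~3.3]{journal}, the last term of \eqref{eq:M} is $\log(1/\epsilon)$, and $\delta$ has no upper bound. (We read the undefined $t$ in \cite{source} as $s$.) In that form the statement is false. Take $\K=\R$ and $\vec B_i=\sqrt{1+\beta}\,\vec e_i\in\R^{N\times1}$. This family is incoherent for every $\mu>0$, and the conclusion of the theorem forces
\begin{equation}\label{eq:cols}
 \max_i\norm{\vec a_i}^2\le1+\eta .
\end{equation}
Let $\beta=0$, $\epsilon=1/2$ and $N\to\infty$. For $\delta=1/2$ and $s\mu=1/N$, the printed condition allows a fixed $M$. But then $\max_i\norm{\vec a_i}^2$ grows like $\log N$, and \eqref{eq:cols} fails with probability tending to one. The same happens for $\delta=\sqrt{\log N}$ and $s\mu=1$, so the printed form also fails for large $\delta$. Nothing of use is lost by assuming $\delta\le1+\beta$, since recovery guarantees need a HiRIP constant below one. The assumption $N\ge3$ only keeps the first logarithm in \eqref{eq:M} positive.

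Our replacement term has the smallest possible order. There are absolute constants $c,C>0$ such that $p:=\mathbb P(\chi^2_M>(1+\eta)M)\ge c\,e^{-CM\eta^2}$ for $0<\eta\le1$ \cite{ZZ}. If \eqref{eq:cols} holds with probability at least $1-\epsilon\ge1/2$, then $e^{-Np}\ge1-\epsilon$, so $Np\le2\epsilon$. Once $N/\epsilon$ exceeds an absolute constant, this means $M\gtrsim\eta^{-2}\log(N/\epsilon)$, whatever $s$ and $\mu$ are. Thus \eqref{eq:M} adds to the printed condition only a requirement that the conclusion itself imposes.

\section{The logarithm and the square}

This section is not needed for the proofs above. It examines how much the row-sum bound \eqref{eq:row} gives away.

\subsection{A smaller logarithm}

Gaussian row sums can also be estimated directly, by scalar tail bounds.

\begin{prop}\label{prop:log}
Theorem~\ref{th:main} remains true with \eqref{eq:M} replaced by
\[
 M\gtrsim\frac{(s\mu)^2}{\delta^2}\log\frac{eN}s+\frac{(1+\beta)^2+s\mu^2}{\delta^2}\log\frac N\epsilon .
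\]
\end{prop}

\begin{proof}
By the Gaussian RIP with $r=1$, which is just a $\chi^2$ tail bound, $\delta_1(\vec A)\le\eta/2$ with probability at least $1-\epsilon/2$. On this event all $\norm{\vec a_i}^2\le2$. Each row sum in \eqref{eq:row} is at most $\sqrt2\max_\omega Z_{S,i,\omega}$, where
\[
 Z_{S,i,\omega}=\operatorname{Re}\sum_{j\in S\setminus\{i\}}\omega_j\sprod{\vec a_i,\vec a_j},\qquad\omega_j\in\{\pm1,\pm\sqrt{-1}\}.
\]
Given $\vec a_i$ with $\norm{\vec a_i}^2\le2$, the variable $Z_{S,i,\omega}$ is a centred Gaussian of variance at most $2s/M$. So $\sqrt2Z_{S,i,\omega}$ exceeds $\delta/(2\mu)$ with conditional probability at most $\exp(-M\delta^2/(32s\mu^2))$. There are at most $s\binom Ns4^s\le(8eN/s)^s$ triples $(S,i,\omega)$. By the assumption on $M$, the union bound is at most $\epsilon/2$, and \eqref{eq:row} gives the claim.
\end{proof}

Incoherence helps in Theorem~\ref{th:main} only when $q\le s$, that is, $s\mu^2\le(1+\beta)^2$. In this range the proposition replaces $\log(N/q)$ by $\log(eN/s)$. In the random access case $s=N$, the logarithm on the quadratic term disappears.

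\subsection{The square is necessary}

Remark~3 of \cite{source} asks whether the quadratic dependence on $s\mu$ is due to the proof. Under the hypotheses of the theorem, it is not.

\begin{prop}\label{prop:lower}
Let $\K=\R$, $2\le s\le N$, $M\ge1$, $\mu>0$ and $\sigma=(1,\dots,1)$. There are pairwise $(\mu,\sigma)$-incoherent isometries $\vec B_i$ such that, for Gaussian $\vec A$ and with probability at least $1-2/s$,
\[
 1+\delta_{s,\sigma}(\vec H)\ge\frac1{16}\min\Big\{\frac sM,\ \frac{s\mu}{\sqrt{8M\log s}}\Big\}.
\]
\end{prop}

\begin{proof}
Put $\rho=\sqrt{8\log(s)/M}$ and $\theta=\min\{1,\mu/\rho\}$. Let $\mathcal V$ be the set of matrices $V\in\{\pm M^{-1/2}\}^{M\times s}$ whose columns satisfy $|\sprod{\vec v_i,\vec v_j}|\le\rho$ for $i\ne j$. By Hoeffding's inequality, uniformly random signs give a matrix outside $\mathcal V$ with probability at most $s^2e^{-M\rho^2/2}=s^{-2}$.

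For $V\in\mathcal V$ define unit vectors in $\R^M\oplus\R^N$ by $\vec w_i^V=\sqrt\theta\,\vec v_i\oplus\sqrt{1-\theta}\,\vec e_i$ for $i\le s$ and $\vec w_i^V=0\oplus\vec e_i$ for $i>s$. Let $\vec B_i$ have the columns $\vec e_V\otimes\vec w_i^V$, $V\in\mathcal V$. Then $\vec B_i^*\vec B_i=\vec I$. For $i\ne j$, the matrix $\vec B_i^*\vec B_j$ is diagonal with entries of modulus at most $\theta\rho\le\mu$. So the family is incoherent.

Now draw $\vec A$ and let $V=M^{-1/2}\operatorname{sign}(\vec a_1,\dots,\vec a_s)$. Then $\sum_{i\le s}\sprod{\vec a_i,\vec v_i}=sg$, where $g$ is the mean of $Ms$ independent copies of $|\mathcal N(0,1)|$. Chebyshev's inequality gives $\mathbb P(g<1/4)\le3/(2s)$. So with probability at least $1-2/s$, both $V\in\mathcal V$ and $g\ge1/4$. In that case take $\vec x_i=s^{-1/2}\vec e_V$ for $i\le s$ and $\vec x_i=0$ otherwise. As in the proof of the Welch bound, use $\norm{\vec X}_F^2\ge(\operatorname{tr}\vec X)^2/M$ for $M\times M$ matrices to get
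\[
 \norm{\vec H\vec x}^2\ge\frac\theta s\Big\Vert\sum_{i\le s}\vec a_i\vec v_i^{\mathsf T}\Big\Vert_F^2\ge\frac{\theta(sg)^2}{sM}\ge\frac{\theta s}{16M}.\qedhere
\]
\end{proof}

For $s\ge5$, guaranteeing $\delta_{s,\sigma}(\vec H)\le1$ with probability $1/2$ for every such family therefore requires $M\gtrsim\min\{s,(s\mu)^2/\log s\}$. The blocks in this example are exponentially long. It leaves room for better bounds that depend on the block length, such as \cite[Thm.~4.4]{ADR} for fusion frames, which is linear both in $s\mu$ and in the subspace dimension.

\section{Conclusion}

The trade-off between mixing and block incoherence follows from a row sum. Each active block meets fewer than $s$ others, and each of these interactions has typical size at most $\mu/\sqrt M$. Their total is small once $M$ exceeds about $(s\mu)^2$. Lemma~\ref{lem:row} makes this count uniform over all supports, and Proposition~\ref{prop:lower} shows that, for $s\mu^2\le1$, it is sharp up to logarithms in the worst case.

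\end{document}
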